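# Counting latent variables in a Gaussian graphical model with fewer samples than variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren and Zhou (2012) recover the number of latent variables in a sparse Gaussian graphical model when $n\gtrsim p$ and the nonzero eigenvalues of the low-rank component exceed a multiple of $\sqrt{p/n}$. We study the range $n=o(p)$. Suppose that the observed covariance has spectrum in $[1/M,M]$, the sparse component has at most $s$ nonzero entries per row, and the low-rank component is incoherent with rank at most $(p\log p)/n$. If $n\gtrsim s\log p$, its rank can be recovered once its nonzero eigenvalues exceed $M-1/M+Cs\sqrt{(\log p)/n}$. The constant $M-1/M$ cannot be lowered. The second term has the optimal order when $\log p\ll s\le n^{1-\tau}/\log^2p$ for a fixed $\tau>0$ and $n$ is at most a small power of $p$. It is optimal up to a factor $\log p\log\log p$ whenever $\log^4p\le s\ll n/\log^2p$.

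## 1. Introduction

When some variables of a sparse Gaussian graphical model are hidden, the concentration matrix of the remaining $p$ variables has the form $\Omega=\Sigma^{-1}=S-L$. The matrix $S$ is sparse, and the rank of $L\succeq0$ is the number of latent variables. Chandrasekaran, Parrilo and Willsky (2012a) showed how to recover the support of $S$ and the rank of $L$ from $n$ independent $N(0,\Sigma)$ observations. In their discussion of that paper, Ren and Zhou (2012) introduced a simple parameter space on which the required signal strengths can be examined.

We work with a version of that space. Fix $M>1$ and $c_0\ge1$. Let $\mathcal U(s,r,\sigma)$ consist of the pairs $(S,L)$ of symmetric matrices such that each row of $S$ has at most $s$ nonzero entries,
$$
L=\sum_{i=1}^k\lambda_iu_iu_i^T,\qquad 0\le k\le r,\qquad \lambda_i\ge\sigma,\qquad \|u_i\|_\infty\le\sqrt{c_0/p},\tag{1}
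$$
with orthonormal $u_i$, and
$$
M^{-1}I\preceq S-L\preceq MI.\tag{2}
$$
For matrices, $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_\infty$ and $\|\cdot\|_{1\to1}$ denote the spectral norm, the Frobenius norm, the largest absolute entry and the largest column $\ell_1$ norm. Put
$$
\eta=\sqrt{(\log p)/n},\qquad \sigma_M=M-M^{-1}.
$$

Ren and Zhou also assume $\|S\|_{1\to1},\|L\|_{1\to1}\le M_p$ and $\|L\|_\infty\lesssim M_p^2\eta$. Their theorem on $S$ allows $p$ to be far larger than $n$. Their theorem on the rank of $L$ requires

1. $n\gtrsim p$;
2. $\sigma\gtrsim\sqrt{p/n}$;
3. $M_p^2s\le\sqrt{p/\log p}$.

They state that the second condition is necessary when the other two hold. This leaves open what can be done without the first. In their rejoinder, Chandrasekaran, Parrilo and Willsky (2012b) expect $n\gtrsim p$ to be necessary for estimating $L$ consistently, and they ask whether ruling out latent variables takes many more than $\log p$ observations.

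We show that for $n=o(p)$ the role of $\sqrt{p/n}$ is taken over by
$$
\sigma_M+Cs\eta.\tag{3}
$$
Theorem 1 recovers the rank above this level when $n\gtrsim s\log p$ and $rn\le p\log p$. Theorem 2 shows that the constant $\sigma_M$ is exact. It also shows that the second term is needed up to logarithms when $\log^4p\le s=o(n/\log^2p)$. Theorem 3, our main lower bound, removes the logarithmic loss when $\log p\ll s\le n^{1-\tau}/\log^2p$ and $n\le p^\alpha$ for a small $\alpha>0$.

For bounded $s$ and $r$, the sample complexity therefore jumps. For any fixed $\sigma>\sigma_M$, $O(\log p)$ observations suffice. At $\sigma=\sigma_M$, no sample of size $o(p)$ does.

We know of no earlier rank guarantee in this model for $n=o(p)$. Ren, Sun, Zhang and Zhou (2015) allow $p\gg n$ but estimate entries of $S$. A sample size linear in $p$ appears again in the rank guarantees of Peng and Shen (2026). Factors can be counted with $p\gg n$ when covariance eigenvalues diverge [Bai and Ng (2002)] or eigenvectors are sparse [Cai, Ma and Wu (2015)], but (1) and (2) exclude both situations. For covariance matrices, Farnè (2026) studies when sparse links can reproduce a factor.

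The rate $s\eta$ is familiar from the estimation of $S$ [Cai, Liu and Zhou (2016)]. The lower bound there compares mixtures that differ in one row of the perturbation. Here two mixtures must differ along a vector that is spread over all the rows.

## 2. Rank consistency and its limits

Let $X$ be the $n\times p$ data matrix, $W=X^TX$ and $\Sigma^n=W/n$. The law $\mathbb P_\Omega$ of $X$ has density
$$
f_\Omega(X)=(2\pi)^{-np/2}\det(\Omega)^{n/2}e^{-\operatorname{tr}(\Omega W)/2}.
$$
Constants $c,C$ may change from line to line. They depend only on $M$ and $c_0$, and in Section 2.3 also on $\tau$. Limits are taken as $p\to\infty$.

### 2.1. Rank consistency procedure of $L$

The procedure reads the rank of $L$ from the spectrum of $S$. For each $j$, let $\hat\beta^{(j)}$ minimize
$$
\tfrac12\beta^T\Sigma^n\beta-\beta_j+C_1\eta\|\beta\|_1\qquad\text{subject to }\|\beta\|_2\le2M.
$$
Apart from the constraint, this is the estimator of Liu and Luo (2015). As in Yuan (2010), let $\hat S$ be a symmetric matrix closest to $(\hat\beta^{(1)},\dots,\hat\beta^{(p)})$ in $\|\cdot\|_{1\to1}$. Define
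$$
\hat r=\#\{i:\lambda_i(\hat S)>M+C_2s\eta\},
$$
where eigenvalues are listed in decreasing order.

**Theorem 1.** *There are constants $C_0,C_1,C_2$ with the following property. Suppose that $(S,L)\in\mathcal U(s,r,\sigma)$, $n\ge C_0s\log p$ and $rn\le p\log p$. With probability at least $1-Cp^{-6}$,*
$$
\|\hat S-S\|\le C_2s\eta.
$$
*On this event, $\hat r=\operatorname{rank}(L)$ whenever $\sigma>\sigma_M+2C_2s\eta$.*

**Proof.** Write $S_j,L_j$ for the columns. By (1) and $r/p\le\eta^2$, we have $\|L_j\|_2\le\sqrt{c_0}\,\eta\|L\|$. Since $0\preceq L\preceq S$,
$$
\|L\|\le\|S\|_{1\to1}\le\sqrt s\max_j\|S_j\|_2\le\sqrt s\,\bigl(M+\sqrt{c_0}\,\eta\|L\|\bigr).
$$
For $C_0\ge4c_0$ this gives $\|L\|\le2M\sqrt s$. Hence $\|L_j\|_2\le2M\sqrt{c_0s}\,\eta\le M$, and $S_j$ is feasible.

For large $C_1$ and $C_0$, Bernstein's inequality gives $\|(\Sigma^n-\Sigma)S\|_\infty\le C_1\eta/2$ with probability at least $1-Cp^{-6}$. Put $\Delta=\hat\beta^{(j)}-S_j$. We have $\Sigma S_j-e_j=\Sigma L_j$ and
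$$
\|S_j+\Delta\|_1-\|S_j\|_1\ge\|\Delta\|_1-2\sqrt s\|\Delta\|_2.
$$
Comparing the objective at $\hat\beta^{(j)}$ and $S_j$ therefore yields
$$
\Delta^T\Sigma^n\Delta+C_1\eta\|\Delta\|_1\le C\sqrt s\,\eta\|\Delta\|_2.\tag{4}
$$
In particular, $\|\Delta\|_1\le C\sqrt s\|\Delta\|_2$.

By Theorem 1 of Raskutti, Wainwright and Yu (2010), with probability at least $1-Ce^{-cn}$,
$$
(x^T\Sigma^nx)^{1/2}\ge\tfrac14\|\Sigma^{1/2}x\|_2-9\sqrt M\,\eta\|x\|_1\qquad\text{for all }x.
$$
Thus $\Delta^T\Sigma^n\Delta\ge c\|\Delta\|_2^2$ if $C_0$ is large, and (4) gives $\|\Delta\|_1\le Cs\eta$. Symmetrization at most doubles the error in $\|\cdot\|_{1\to1}$, which dominates the spectral norm of a symmetric matrix. This proves the first claim.

Let $k=\operatorname{rank}(L)$. Weyl's inequalities for $S=\Omega+L$ give $\lambda_{k+1}(S)\le M$ and, if $k\ge1$, $\lambda_k(S)\ge\sigma+M^{-1}$. The second claim follows. $\square$

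**Remark 1.** The range $\sigma>\sigma_M$ contains models with latent variables in which both $s$ and $M_p$ are bounded. Fix $k\ge3$. For all large even $p$, there is a $k$-regular graph whose adjacency matrix $A$ has all its nontrivial eigenvalues in $[-2\sqrt k,2\sqrt k]$ [Friedman (2008)]. Set
$$
S=I+\gamma A,\qquad L=\gamma k\,\mathbf 1\mathbf 1^T/p,\qquad \gamma=\frac{1-M^{-1}}{2\sqrt k}.
$$
Then (2) holds, and the eigenvalue $\gamma k$ exceeds $\sigma_M$ as soon as $k>4(M+1)^2$.

**Remark 2.** For $L=0$, the rate $s\eta$ without a factor $M_p$ is due to Sun and Zhang (2013). The last step of the proof applies to any estimator of $S$. For bounded $M_p$, the thresholded estimator of Ren and Zhou also has spectral error $O(s\eta)$ under the assumptions of their Theorem 1. In that case their bound on $\|L\|_\infty$ can replace our bound on $r$.

### 2.2. Lower bounds for $n=o(p)$

One latent variable is enough for all our lower bounds. Let
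$$
\mathcal R(s,\sigma)=\inf_{\hat r}\sup_{\mathcal U(s,1,\sigma)}\mathbb P\bigl(\hat r\ne\operatorname{rank}(L)\bigr).
$$
If two priors, on pairs of rank zero and rank one, give mixtures at total variation distance $o(1)$, then $\mathcal R(s,\sigma)\ge1/2-o(1)$.

We first record a form of a known fact about undetectable spikes; see Onatski, Moreira and Hallin (2013) and Perry et al. (2018).

**Lemma 1.** *Let $n=o(p)$, $0\le\kappa\le M$ and $\Omega_0\succeq(\kappa+M^{-1})I$. If $u$ is uniform on $\{\pm1\}^p$, the total variation distance between $\mathbb P_{\Omega_0}$ and $\mathbb E_u\mathbb P_{\Omega_0-\kappa uu^T/p}$ tends to zero, uniformly in $\kappa$ and $\Omega_0$.*

**Proof.** Put $\Sigma_0=\Omega_0^{-1}$. By the Sherman–Morrison formula, the second law is that of $X_0+(\beta_u/p)^{1/2}gu^T\Sigma_0$. Here $X_0\sim\mathbb P_{\Omega_0}$ and $g\sim N(0,I_n)$ are independent, and $\beta_u=\kappa/(1-\kappa u^T\Sigma_0u/p)\le C$.

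Condition on $\|g\|_2^2\le\sqrt{np}$, an event of probability $1-o(1)$. With primes denoting independent copies, the second moment of the likelihood ratio is
$$
\mathbb E\exp\bigl(\sqrt{\beta_u\beta_{u'}}\,\langle g,g'\rangle\,u^T\Sigma_0u'/p\bigr).
$$
By the symmetry of $g$, we may replace $\exp$ by $\cosh$ and then bound $\beta_u,\beta_{u'}$ by $C$. Averaging over $u$ and then over $g'$ bounds the result by
$$
\mathbb Ee^{C\langle g,g'\rangle^2/p}\le(1+o(1))\bigl(1-2C\sqrt{n/p}\bigr)^{-1/2}\to1.\qquad\square
$$

To go beyond $\sigma_M$, we hide a further multiple of $uu^T$ in weak edges. Concealing a small common shift by matching moments with rare larger values is an idea from the estimation of null distributions [Cai and Jin (2010), Kotekal and Gao (2025)].

Fix $\theta>0$ and an integer $D\ge1$. Let $\ell_m$ be the Lagrange basis polynomials for the nodes $a_m=m\theta/D$, $|m|\le D$. Define
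$$
b=\frac{s\theta}{64pD\log(3D)},\qquad q_m=\frac{2b}{|a_m|},\qquad \nu_0=\delta_0+\sum_{m\ne0}q_m\delta_{a_m},
$$
so that $\sum_{m\neq0}q_m\le s/(16p)$. For $z=\pm b$, let
$$
\Lambda_z=\frac1{\ell_0(z)}\Bigl(\delta_z-\sum_{|m|\le D}\ell_m(z)\delta_{a_m}\Bigr),\qquad \nu_z=\nu_0+\Lambda_z.
$$
The signed measure $\Lambda_z$ annihilates polynomials of degree at most $2D$. Also $\ell_0(z)>0$, and for $m\ne0$,
$$
\left|\frac{\ell_m(z)}{\ell_0(z)}\right|=\frac{b}{|z-a_m|}\,\frac{(D!)^2}{(D-m)!\,(D+m)!}\le q_m.
$$
Thus $\nu_z$ is a positive measure with mean zero and the same mass as $\nu_0$. It has an atom at $z$, none at $0$, and mass at most $2q_m$ at each other node.

Set
$$
\varepsilon=20\theta\sqrt{s\log p},\qquad d=M-\varepsilon,\qquad\kappa=\sigma_M-2\varepsilon.
$$
Let $H$ be symmetric with zero diagonal, $u\in\{\pm1\}^p$ and $t\ge0$. Consider the two families
$$
\begin{aligned}
\mathcal H_0:&\quad H_{ij}\in\operatorname{supp}\nu_0,& S&=(d-t)I+H,& L&=0;\\
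\mathcal H_1:&\quad H_{ij}\in\operatorname{supp}\nu_{-bu_iu_j},& S&=dI+H+buu^T,& L&=(\kappa+pb)uu^T/p.
\end{aligned}
$$
In $\mathcal H_1$ we have $\Omega=dI+H-\kappa uu^T/p$. Call $\{i,j\}$ an *edge* if $H_{ij}$ is a nonzero node. In both families, the edges form the off-diagonal support of $S$.

Our choices of $\theta$ and $D$ will give $\varepsilon=o(\min\{1,pb\})$. For large $p$, a pair from either family then belongs to $\mathcal U(s,1,\sigma_M+pb/2)$ provided that
$$
\|H\|\le\varepsilon,\qquad\text{all degrees are at most }s/2,\qquad t\le n/p.\tag{5}
$$

We use the following bound to check (5). Suppose that $s/\log p\to\infty$ and the $H_{ij}$, $i<j$, are independent. Suppose also that $|H_{ij}|\le b$ off the edges and all expected degrees are at most $s/3$. Then, for large $p$,
$$
\mathbb P\bigl(\|H-\mathbb EH\|\le\varepsilon/2\text{ and all degrees are at most }s/2\bigr)\ge1-p^{-3}.\tag{6}
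$$
Indeed, Chernoff's bound controls the degrees. The variances in each row sum to at most $s\theta^2$, so the matrix Bernstein inequality [Tropp (2012)] gives
$$
\mathbb P(\|H-\mathbb EH\|>x)\le2p\exp\{-x^2/(2s\theta^2+4\theta x/3)\}.
$$

**Theorem 2.** *Let $n=o(p)$. Then $\mathcal R(s,\sigma)\ge1/2-o(1)$ in each of the following cases:*

(a) *$s\ge1$ and $\sigma\le\sigma_M$;*

(b) *$\log^4p\le s=o(n/\log^2p)$ and $\sigma\le\sigma_M+cs\eta/(\log p\log\log p)$, for a sufficiently small constant $c>0$.*

**Proof.** For (a), take $S=MI$ and compare $L=0$ with $L=\sigma_Muu^T/p$ by Lemma 1.

For (b), take $\theta=\eta$, $D=\lceil(2M^2+4)\log p\rceil$ and $t=0$. Then $pb\asymp s\eta/(\log p\log\log p)$ and $\varepsilon=o(\min\{1,pb\})$. Draw $u$ uniformly. Given $u$, draw the entries of $H$ independently from the normalized measures $\nu_0$ in $\mathcal H_0$ and $\nu_{-bu_iu_j}$ in $\mathcal H_1$. When $\|H\|>\varepsilon$, let the data have the law $\mathbb P_I$. By (6), conditioning on (5) changes each mixture by $o(1)$, so it suffices to compare the unconditioned mixtures.

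Start from $\mathcal H_1$ and fix $u$. Keeping the formula $\Omega=dI+H-\kappa uu^T/p$, replace the laws of the entries by normalized $\nu_0$, one pair at a time. Consider the step for $\{i,j\}$. Let $H'$ and $\Omega'$ be the matrices obtained by setting $H_{ij}=H_{ji}=0$, and put $E_{ij}=e_ie_j^T+e_je_i^T$. By (6), $\|H'\|\le\varepsilon/2$ except with probability $p^{-3}$.

For such $H'$, the function $h\mapsto f_{\Omega'+hE_{ij}}(X)$ is analytic on the complex disc $|h|\le2\theta$. On that disc,
$$
\int|f_{\Omega'+hE_{ij}}|=\frac{|\det(\Omega'+hE_{ij})|^{n/2}}{\det(\Omega'+(\operatorname{Re}h)E_{ij})^{n/2}}\le(1+4M^2\theta^2)^{n/2}\le p^{2M^2}.
$$
By Cauchy's estimate, the Taylor remainder after degree $2D$ has $L^1$ norm at most $4^{-D}p^{2M^2}\le p^{-4}$ for $|h|\le\theta$. The Taylor polynomial is annihilated by $\Lambda_{\pm b}$. Each step therefore costs $O(p^{-3})$ in total variation, and all steps together cost $O(p^{-1})$.

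After the last step, $H$ is independent of $u$. If $\|H\|\le\varepsilon$, then $dI+H\succeq(\kappa+M^{-1})I$. Lemma 1, applied given $H$, removes the term $\kappa uu^T/p$ at cost $o(1)$. What remains is the mixture from $\mathcal H_0$. $\square$

### 2.3. Rate-optimal lower bound

The preceding proof reveals $u$ and pays for each pair separately, which is why $D$ must grow. We now keep $D$ bounded and $u$ hidden, as in lower bounds for block models [Mossel, Neeman and Sly (2015)].

The difficulty is that the determinant in $f_\Omega$ couples all the entries. We cancel it by weighting each prior with $\det(\Omega)^{-n/2}$, and we show that restricting the priors to the parameter space has a negligible effect on typical samples. This exchange of the roles of graph and data is in the spirit of quiet planting [Achlioptas and Coja-Oghlan (2008), Krzakala and Zdeborová (2009)].

**Theorem 3.** *For each $\tau\in(0,1)$ there are $\alpha,c>0$, depending only on $M$ and $\tau$, with the following property. If*
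$$
s/\log p\to\infty,\qquad s\log^2p\le n^{1-\tau},\qquad n\le p^\alpha,
$$
*then $\mathcal R(s,\sigma)\ge1/2-o(1)$ for all $\sigma\le\sigma_M+cs\eta$.*

**Proof.** Fix an even integer $K\ge4/\tau$, and take $D=16K$ and $\theta=\alpha\eta$. The constant $\alpha<1$ is chosen last, and the constants in exponents written $O(\alpha)$ do not depend on it. For large $p$, the assumptions give
$$
\theta\sqrt{s\log p}\le n^{-\tau/2},\qquad n\eta^3\le n^{-\tau/2},\qquad ns\eta^4\le n^{-\tau}.\tag{7}
$$
Also $pb\asymp s\theta$ and $\varepsilon=o(\min\{1,pb\})$.

For $k=0,1$, let $\Theta_k$ consist of the members of $\mathcal H_k$ that satisfy (5) and whose graph has at most one cycle in every ball of radius $2K$. Define finite measures $\mu_k$ on $\mathcal H_k$ as follows.

- Under $\mu_0$, $t$ has the law of $\kappa\chi_n^2/(np)$, and the entries carry the product of the measures $e^{-nh^2/(2d^2)}\nu_0(dh)$.
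- Under $\mu_1$, $t=0$, $u$ is uniform, and the entries carry the product of the measures $e^{-nh^2/(2d^2)}\nu_{-bu_iu_j}(dh)$.

Our priors are
$$
\pi_k\ \propto\ \det(\Omega)^{-n/2}\,\mathbf 1_{\Theta_k}\,\mu_k.
$$
Put $Z_k(X)=\int e^{-\operatorname{tr}(\Omega W)/2}\,d\mu_k$, and let $Q_k^X$ be the probability measure $Z_k^{-1}e^{-\operatorname{tr}(\Omega W)/2}\mu_k$. We shall find a set $\mathcal E$ of samples such that

(A) $\mathbb P_\Omega(\mathcal E)\to1$ uniformly over $\Theta_0\cup\Theta_1$;

(B) $Q_k^X(\Theta_k)\to1$ uniformly over $X\in\mathcal E$;

(C) $Z_1(X)/Z_0(X)\to1$ uniformly over $X\in\mathcal E$.

These statements prove the theorem. The mixture under $\pi_k$ has density $\gamma_kZ_k(X)Q_k^X(\Theta_k)$ on $\mathcal E$, for a normalizing constant $\gamma_k$. By (B) and (C), the ratio of the two densities there is uniformly $(1+o(1))\gamma_1/\gamma_0$. By (A), both mixtures give $\mathcal E$ mass $1-o(1)$. Hence $\gamma_1/\gamma_0\to1$, and the total variation distance tends to zero.

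*Step 1: covariances.* We claim that throughout $\Theta_0\cup\Theta_1$,
$$
\max_{i\ne j}|\Sigma_{ij}|\le C\theta,\qquad\max_i|\Sigma_{ii}-1/d|\le Cs\theta^2.\tag{8}
$$
Write $\Omega=dI+A+N$, where $A$ is the off-diagonal part of $S$. Then $\|A\|_\infty\le2\theta$ and $\|N\|_\infty\le Cn/p$. The spectrum of $\Omega$ lies within $2\varepsilon$ of $\{d,d-\kappa\}$. Interpolating $1/x$ to order $K$ at these two points gives bounded coefficients $c_l$ such that
$$
\Bigl\|\Sigma-d^{-1}I-\sum_{l=1}^{2K-1}c_l(A+N)^l\Bigr\|\le C\varepsilon^K\le C/n.
$$
Since $\|A\|_{1\to1},\|N\|_{1\to1}\le Cn$, the terms containing $N$ have entries at most $Cn^{2K}/p\le1/n$.

In the ball of radius $2K$ around $j$, each vertex has at most two neighbors that are no farther from $j$ than itself. A walk of length $l$ from $i$ to $j$ moves away from $j$ at most $l/2$ times, and at most $(l-1)/2$ times if $i\ne j$. Consequently,
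$$
|(A^l)_{ij}|\le C\theta^ls^{(l-1)/2}\quad(i\ne j),\qquad |(A^l)_{ii}|\le C\theta^ls^{l/2}.
$$
Since $A_{ii}=0$ and $s\theta^2\le1$, (8) follows.

By (2), each row of $\Sigma$ also has at most $M^2\sqrt p$ entries larger than $p^{-1/4}$ in absolute value. Call a tuple of indices *generic* if its indices are distinct and their pairwise covariances are at most $p^{-1/4}$ in absolute value. Among tuples of any fixed length, the nongeneric fraction is $O(p^{-1/2})$.

*Step 2: the set $\mathcal E$.* For a finitely supported signed measure $\Gamma$ on $[-\theta,\theta]$, let $[\Gamma]$ be the matrix with zero diagonal and entries
$$
[\Gamma]_{ij}=\int\phi_{ij}\,d\Gamma,\qquad\phi_{ij}(h)=\exp\Bigl(-hW_{ij}-\frac{nh^2}{2d^2}\Bigr).
$$
Write $h\Gamma$ for the measure $h\,\Gamma(dh)$. Let $|\Gamma|_*$ be the supremum of $|\int f\,d\Gamma|$ over functions $f$ analytic and bounded by one on the closed disc of radius $\theta$. Integrating one variable at a time shows that such bounds multiply for product measures.

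Decompose
$$
\nu_{-bu_iu_j}=\nu_0+\Gamma_e+u_iu_j\Gamma_o,\qquad\Gamma_e=\frac{\Lambda_{-b}+\Lambda_b}2,\qquad\Gamma_o=\frac{\Lambda_{-b}-\Lambda_b}2.
$$
For $f$ as above, $\{f(z)-\sum_m\ell_m(z)f(a_m)\}/\ell_0(z)$ is analytic and bounded by $C$ on $|z|\le\theta/(2D)$, and it vanishes at zero. Taking its odd and even parts at $z=b$ gives
$$
|\Gamma_o|_*\le Cs/p,\qquad|\Gamma_e|_*\le Cs^2/p^2.\tag{9}
$$

Put $v=\operatorname{tr}(W)/(np)$. Let $\mathcal E$ be the set where the following conditions hold:

(E1) $|W_{ij}|\le Cn\eta$ for $i\ne j$, and $|W_{ii}/n-1/d|\le C(\eta+s\theta^2)$ for all $i$;

(E2) $\|XX^T/p-vI_n\|\le n^{-2}$;

(E3) $\sum_{j\ne i}\phi_{ij}(a_m)\le2p$ for all $i$ and $m$;

(E4) each of $(\sum_{i,j}[\Gamma_e]_{ij})^2$, $(\operatorname{tr}[\Gamma_o]^3)^2$, $\operatorname{tr}[\Gamma_o]^4$ and $\operatorname{tr}[h\Gamma_o]^4$ is at most $n^{-8}$;

(E5) $\|[h\nu_0]\|\le\theta\sqrt s$.

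Under (E1), $\kappa v\to1-M^{-2}$, and $|\phi_{ij}(h)|\le p^{O(\alpha)}$ for complex $|h|\le\theta$ and $i\neq j$.

*Step 3: proof of (A).* Condition (E1) follows from (8) and Bernstein's inequality. Condition (E2) follows from Markov's inequality and
$$
\mathbb E\|XX^T/p-vI_n\|_F^2\le2M^2n^2/p.
$$

For (E3), condition on the $i$th column of $X$, with $W_{ii}$ as in (E1). The vector $(W_{ij})_{j\ne i}$ is then Gaussian with covariance at most $CnI$. Its coordinates have means $W_{ii}\Sigma_{ij}/\Sigma_{ii}$ and variances $W_{ii}(\Sigma_{jj}-\Sigma_{ij}^2/\Sigma_{ii})$. By (7) and (8), $\phi_{ij}(a_m)$ has conditional mean $1+o(1)$ for generic $(i,j)$.

Cap each term at $p^{C\alpha}$, with $C$ large enough that nothing changes under (E1). The capped sum has conditional mean at most $(1+o(1))p$. It is a $p^{1/2+O(\alpha)}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration and a union bound give (E3).

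For (E4) and (E5), consider a bounded number of pairs $(i_l,j_l)$ with $i_l\ne j_l$. Let $\Sigma'$ be the submatrix of $\Sigma$ on the indices involved, and let $B=\sum_lh_lE_{i_lj_l}$ on those indices. Then
$$
G(h):=\mathbb E\prod_l\phi_{i_lj_l}(h_l)=\det(I+\Sigma'B)^{-n/2}\exp\Bigl(-\frac n{2d^2}\sum_lh_l^2\Bigr).
$$
This function is analytic for small complex $h$, and
$$
\log G=-\frac n2\operatorname{tr}(\Sigma'B)+\frac n4\operatorname{tr}\{(\Sigma'B)^2\}-\frac n{2d^2}\sum_lh_l^2+O(n\|h\|_\infty^3).
$$
By (8), $|G|\le p^{O(\alpha)}$ for $\|h\|_\infty\le\theta$.

Suppose that the pairs are distinct and the indices involved form a generic tuple. Let $G_0$ be obtained by replacing $\Sigma'$ with its diagonal. The linear term then vanishes, and the quadratic terms nearly cancel by (8). With $R=\theta n^{\tau/8}$, (7) gives
$$
|\log G_0|\le C(nR^2s\theta^2+nR^3)=o(1)\qquad\text{for }\|h\|_\infty\le R.
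$$
On $\|h\|_\infty\le\theta$ we also have $|G-G_0|\le Cnp^{-1/4}$. On that smaller polydisc, $G_0$ differs from its Taylor polynomial of degree $2D-1$ in $h_1$ by at most $C(\theta/R)^{2D}\le Cn^{-16}$. Each of $\Gamma_e$, $\Gamma_o$ and $h\Gamma_o$ annihilates this polynomial.

Each statistic in (E4) is a sum of products of entries over tuples of $m$ indices, with $m=4$ or $m=6$. By (9), the product of the corresponding norms $|\cdot|_*$ is at most $C(s/p)^m$. Separating generic and nongeneric tuples bounds each expectation by
$$
Cs^6\bigl(n^{-16}+p^{O(\alpha)-1/4}\bigr)\le Cn^{-10}
$$
for small $\alpha$. Markov's inequality gives (E4).

Finally, expand $\operatorname{tr}[h\nu_0]^K$. A generic tuple describes a simple cycle. For such a cycle, the determinant in $G_0$ is a polynomial in $h_1^2,\dots,h_K^2$ plus a bounded multiple of $h_1\cdots h_K$. Changing the sign of $h_1$ therefore changes $G_0$ by $O(n\theta^K)$. The measure $h\nu_0$ is odd and has total variation at most $s\theta/p$. Thus
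$$
\mathbb E\operatorname{tr}[h\nu_0]^K\le C(s\theta)^K\bigl(n\theta^K+p^{O(\alpha)-1/4}\bigr)\le Cn(s\theta^2)^K.
$$
Condition (E5) fails with probability at most $Cn(\theta\sqrt s)^K\le C/n$. This proves (A).

*Step 4: proof of (B).* Fix $X\in\mathcal E$, and put $\xi=p^{C\alpha-1}$ with $C$ large. For $i\ne j$ and $z\in\{0,\pm b\}$, (9) and (E1) give
$$
|[\nu_z]_{ij}-1|,\ |[\Gamma_o]_{ij}|,\ |[h\Gamma_o]_{ij}|,\ |[h\nu_0]_{ij}|\le\xi,\qquad|[\Gamma_e]_{ij}|,\ |[h\Gamma_e]_{ij}|\le\xi^2.\tag{10}
$$
Under $Q_0^X$, $t$ has the law of $\kappa\chi_n^2/\{np(1-\kappa v)\}$, so $t\le n/p$ with probability $1-O(1/n)$.

Under $Q_0^X$, and under $Q_1^X$ given $u$, the entries of $H$ are independent. Their laws are $\phi_{ij}\nu_z/[\nu_z]_{ij}$, with $z=0$ or $z=-bu_iu_j$, respectively. By (E3), each expected degree is at most $(1+o(1))\,4p\sum_mq_m\le s/3$. By (10),
$$
\mathbb EH_{ij}=[h\nu_0]_{ij}+u_iu_j[h\Gamma_o]_{ij}+O(\xi^2),
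$$
where the middle term is absent under $Q_0^X$. Conditions (E4) and (E5) imply
$$
\|\mathbb EH\|\le\theta\sqrt s+n^{-2}+Cp\xi^2\le\varepsilon/2.
$$
By (6), condition (5) holds with probability $1-o(1)$.

Each pair is an edge with probability at most $\xi$. If a ball of radius $2K$ contains two cycles, the graph has a subgraph with $m\le8K+1$ vertices and $m+1$ edges. This has probability at most $C\sum_{m\le8K+1}p^m\xi^{m+1}=o(1)$. This proves (B).

*Step 5: proof of (C).* Integrating out $H$ and $t$ gives
$$
\frac{Z_1}{Z_0}=(1-\kappa v)^{n/2}\,\mathbb E_u\Bigl[e^{\kappa u^TWu/(2p)}\prod_{i<j}\Bigl(1+\frac{[\Gamma_e]_{ij}+u_iu_j[\Gamma_o]_{ij}}{[\nu_0]_{ij}}\Bigr)\Bigr].
$$
Let $V$ have zero diagonal and entries $V_{ij}=[\Gamma_o]_{ij}/[\nu_0]_{ij}$. By (10), $\|V\|_F\le2p\xi$ and $\|V-[\Gamma_o]\|_F\le2p\xi^2$. Hence (E4) implies
$$
\|V\|\le2n^{-2},\qquad\operatorname{tr}V^3=o(1),\qquad\operatorname{tr}V^4=o(1).\tag{11}
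$$
The logarithm of the factor for $\{i,j\}$ is $[\Gamma_e]_{ij}+u_iu_jV_{ij}-V_{ij}^2/2+O(\xi^3)$. Summing and using (E4), we obtain
$$
\frac{Z_1}{Z_0}=(1+o(1))(1-\kappa v)^{n/2}e^{-\operatorname{tr}(V^2)/4}\,\mathbb E_ue^{u^TJu/2},\qquad J=V+\frac\kappa pW.\tag{12}
$$
Here $\|J\|_\infty\le C\xi$, and $\kappa\|W\|/p\to1-M^{-2}$ by (E2).

We use Lindeberg's method and replace the coordinates of $u$ by standard Gaussian variables, one at a time. Let $y$ be any intermediate vector. Jensen's inequality gives $\mathbb Ee^{y^TJy/2}\ge1$.

At step $i$, put $\zeta=\sum_{j\ne i}J_{ij}y_j$. Integration over the $i$th coordinate gives, before and after the replacement,
$$
e^{J_{ii}/2}\cosh\zeta\qquad\text{and}\qquad(1-J_{ii})^{-1/2}e^{\zeta^2/(2-2J_{ii})}.
$$
If $|\zeta|\le p^{-1/3}$, their ratio is $1+O(p^{-4/3})$. The event $|\zeta|>p^{-1/3}$ has probability at most $\exp(-p^{1/3-O(\alpha)})$, by the sub-Gaussian tail bound.

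To bound the contribution of this event, fix $\rho>1$ with $\rho(1-M^{-2})<1$, and define $\rho'$ by $1/\rho+2/\rho'=1$. Gaussian linearization of the nonnegative quadratic form gives
$$
\mathbb Ee^{\rho\kappa y^TWy/(2p)}\le\det(I-\rho\kappa W/p)^{-1/2}\le e^{Cn}.
$$
The moment generating function bound behind the Hanson–Wright inequality gives $\mathbb Ee^{xy^TVy}\le e^{Cx^2\|V\|_F^2}$ for $|x|\,\|V\|\le c$ [Rudelson and Vershynin (2013)]. Apply it with $x=\rho'/2$. Hölder's inequality with exponents $\rho,\rho',\rho'$ then bounds the contribution by $\exp(p^{O(\alpha)}-p^{1/3-O(\alpha)})\le p^{-2}$.

Each replacement thus changes the expectation by a factor $1+O(p^{-4/3})$. After $p$ steps,
$$
\mathbb E_ue^{u^TJu/2}=(1+o(1))\det(I-J)^{-1/2}.
$$
Finally, (11) and (E2) give
$$
\begin{aligned}
\log\det(I-J)&=\log\det(I-V)+\log\det\Bigl(I_n-\frac\kappa pX(I-V)^{-1}X^T\Bigr)\\
&=-\tfrac12\operatorname{tr}V^2+n\log(1-\kappa v)+o(1).
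\end{aligned}
$$
Substitution in (12) proves (C). $\square$

**Remark 3.** The pairs used in Theorems 2 and 3 satisfy the norm and incoherence assumptions of Theorem 1 of Ren and Zhou. One may take $c_0=1$ and $M_p=M+3s\eta$, and then $\|L\|_\infty\le M_p/p$. In particular, $M_p$ is bounded when $s\eta$ is. In Theorem 3, all nonzero entries of $S$ have magnitude at least a small constant times $\eta$.

**Remark 4.** The same threshold governs the estimation of $L$. Under the conditions of Theorem 1, the estimator $\hat L=\hat S-\frac12(M+M^{-1})I$ satisfies
$$
\|\hat L-L\|\le\tfrac12\sigma_M+C_2s\eta
$$
with high probability. Conversely, any estimator defines a test that declares a latent variable when $\|\hat L\|\ge\sigma/2$. For $\sigma$ as in Theorem 2 or 3, every estimator therefore has error at least $\sigma/2$ with probability $1/2-o(1)$ for some pair in the class. For bounded $r\ge1$ and $s^2\log p\ll n\ll p$, the minimax error in probability tends to exactly $\sigma_M/2$. Thus $L$ cannot be estimated consistently over the class without a lower bound on $\sigma$, as the rejoinder expected.

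## 3. Concluding remarks and further questions

The condition $n\gtrsim p$ in the rank theorem of Ren and Zhou can be removed when the latent eigenvalues exceed the width $\sigma_M$ of the permitted spectrum by a margin of order $s\sqrt{(\log p)/n}$, under the conditions of Theorem 1. It cannot be removed at or below $\sigma_M$. In the range of Theorem 3, the margin is also necessary up to its constant.

Three questions remain. We do not know whether the factor $\log p\log\log p$ in Theorem 2(b) can be removed when $n$ is close to $p$. Our lower bounds on the margin need $s\gg\log p$, so for bounded degree we have located the jump but have not determined its width. Finally, the edges in our examples are too weak to be recovered individually, and a smaller margin may suffice when $S$ can be estimated with sign consistency.
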